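# A Short Proof of the Bayes Regret Bound for Influence Diagram Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a half-page proof of the Bayes regret bound of Yu et al. (2020) for Thompson sampling in influence diagram bandits. For each accuracy $\varepsilon$, we count how often an observed parameter differs from its posterior sample by more than $\varepsilon$, and then integrate over $\varepsilon$. The count needs only Hoeffding's inequality at a fixed sample size, and no confidence bounds are constructed. The proof drops the monotonicity assumption and the additive term of the original analysis, and saves a factor of $\sqrt{\log n}$. Separately, we show that the original bound, whose observation count is averaged over the prior, holds with an absolute constant for all large horizons, but not for all horizons.

## 1 Introduction

Influence diagram bandits (Yu et al., 2020) describe many structured bandit problems in one language, including cascading bandits (Kveton et al., 2015a) and combinatorial semi-bandits (Kveton et al., 2015b). The main theorem about them says that exact Thompson sampling has $n$-step Bayes regret
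$$
\mathcal O\Big(C\sqrt{(L+d)\,O_{\max}\,n}\,\log n\Big).
$$
Here $L+d$ is the number of parameters, $C$ is a smoothness constant, and $O_{\max}$ measures the number of observations per step.

The existing proof passes through the analysis of an optimistic algorithm. It builds upper and lower confidence bounds, and uses monotonicity to assemble them into an optimistic model. It controls their failure by a union bound over sample sizes and a bound on the reward. It then adds up their widths using the Cauchy–Schwarz inequality, a harmonic sum, and Jensen's inequality.

All of these steps can be avoided. Fix a parameter and an accuracy $\varepsilon$, and consider the average of the *first* $k\approx 2\varepsilon^{-2}\log n$ observations of that parameter. This single number is very likely within $\varepsilon/2$ of the truth. Once the agent has seen it, every posterior sample is equally likely to be within $\varepsilon/2$ of it. So, in expectation, at most $k+4$ observations of the parameter coincide with an error above $\varepsilon$. Integrating over $\varepsilon$ gives the theorem.

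Our main contribution is this proof, given in full in Appendix A. It also yields a sharper bound under fewer assumptions. A second contribution, on which the proof does not depend, is to determine the horizons at which the bound in terms of $O_{\max}$ is valid.

## 2 Influence Diagram Bandits

An influence diagram is a directed acyclic graph with decision nodes, observed Bernoulli nodes $X$, and latent Bernoulli nodes $Z$, together with a reward function of $(X,Z)$. An action $a$, taken from a finite set, assigns one of $L$ items to each decision node. The unknown parameters are the $L$ item means and $d$ other conditional probabilities. We write $m=L+d$, and let $r(a,\theta)$ be the expected reward of $a$ under $\theta\in[0,1]^m$.

The true vector $\theta_*$ is drawn from an arbitrary known prior. At time $t$, the agent picks $a_t$, the nodes are drawn afresh under $(\theta_*,a_t)$, and the agent sees the values $x_t$ of $X$. The history is $\mathcal H_t=(a_1,x_1,\dots,a_t,x_t)$, and the Bayes regret is
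$$
R_B(n)=\sum_{t=1}^n\mathbb E\Big[\max_a r(a,\theta_*)-r(a_t,\theta_*)\Big].
$$

## 3 Algorithm

The algorithm $\mathtt{idTS}$ is exact Thompson sampling (Thompson, 1933). At time $t$, it draws $\theta_t$ from the posterior of $\theta_*$ given $\mathcal H_{t-1}$, and plays $a_t\in\arg\max_a r(a,\theta_t)$. By construction,
$$
(\theta_t,\mathcal H_{t-1})\ \text{ and }\ (\theta_*,\mathcal H_{t-1})\ \text{ have the same distribution.}\tag{1}
$$

## 4 Regret Bound

As in Yu et al. (2020), $E_t^{(i)}$ is the event that the agent obtains a sample of parameter $i$ at time $t$. This means that the node governed by parameter $i$ and its parents are seen or can be deduced, the parents take the values that select parameter $i$, and the node is a conditionally independent draw from $\mathrm{Ber}(\theta_*^{(i)})$. In symbols, $\mathcal H_t$ determines whether $E_t^{(i)}$ occurred and, if it did, the sample $Y_t^{(i)}\in\{0,1\}$, and
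$$
P\big(Y_t^{(i)}=1\,\big|\,E_t^{(i)},\theta_*,\mathcal H_{t-1}\big)=\theta_*^{(i)}.\tag{2}
$$
We write $P(E^{(i)}\mid\theta,a)$ for the probability of obtaining such a sample in one step under $(\theta,a)$.

We need one assumption, which is Assumption 2 of Yu et al. (2020). Their other assumption, that $r$ is monotone in each parameter, is not used.

**Assumption 1.** *There is $C\ge0$ such that, for all actions $a$ and all $\theta_1,\theta_2\in[0,1]^m$,*
$$
|r(a,\theta_1)-r(a,\theta_2)|\le C\sum_{i=1}^m P(E^{(i)}\mid\theta_2,a)\,\big|\theta_1^{(i)}-\theta_2^{(i)}\big|.
$$

Let $o(a,\theta)=\sum_i P(E^{(i)}\mid\theta,a)$, and define
$$
O_{\max}=\max_a\mathbb E\big[o(a,\theta_*)\big],\qquad
M=\sum_{t=1}^n\sum_{i=1}^m P\big(E_t^{(i)}\big)=\sum_{t=1}^n\mathbb E\big[o(a_t,\theta_*)\big].
$$
The first quantity is the one in the original theorem. The second is the expected number of samples collected in $n$ steps.

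**Theorem 1.** *Under Assumption 1, for every prior and every $n\ge1$, the Bayes regret of $\mathtt{idTS}$ satisfies*
$$
R_B(n)\le 2C\sqrt{(L+d)\,M\,(2\log n+5)}.
$$

The proof is in Appendix A. The original theorem follows at once.

**Corollary 2** (Theorem 1 of Yu et al., 2020, without monotonicity). *Under Assumption 1, $\mathtt{idTS}$ satisfies*
$$
R_B(n)\le 6C\sqrt{(L+d)\,O_{\max}\,n}\,\log n\tag{3}
$$
*for all sufficiently large $n$. More precisely, (3) holds whenever $n\ge3$ and $M\le nO_{\max}\log n$.*

*Proof.* For $n\ge3$ we have $2\log n+5\le7\log n$, and $2\sqrt7<6$. This gives the second claim. If $O_{\max}>0$, then $M\le nm\le nO_{\max}\log n$ for large $n$. If $O_{\max}=0$, then almost surely $o(a,\theta_*)=0$ for all $a$, so $M=0$. ∎

**Short horizons.** Yu et al. (2020) also bound the regret in terms of the total number of samples, and in their last step assert that $M\le nO_{\max}$. Whenever this inequality is true, Corollary 2 gives (3) for every $n\ge3$. It is true if $o(a,\theta)$ does not depend on $\theta$. It is also always true if $O_{\max}$ is redefined as $\sup_{a,\theta}o(a,\theta)$.

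With the prior average, however, the inequality can fail, because $a_t$ is correlated with $\theta_*$. In that case, no proof can remove the restriction to large $n$.

**Proposition 3.** *For every even $s\ge2$ and every $n\ge s^4$, there is an influence diagram bandit with $m=3s^2$ and $O_{\max}=2s$, whose expected reward is nondecreasing in $\theta$ and satisfies Assumption 1 with $C=2$, in which every algorithm has $R_B(n)\ge Cm\sqrt n/128$.*

The proof is in Appendix B. At $n=s^4$, the regret is at least of order $s^4$, while the right-hand side of (3) has order $s^{7/2}\log s$.

**Special cases.** In cascading bandits and semi-bandits with $K$ chosen items, $d=0$ and $C=1$ (Yu et al., 2020, Appendix A), and $M\le nK$. Theorem 1 gives $R_B(n)\le2\sqrt{LKn(2\log n+5)}$ for all $n$. This closes the $\sqrt{\log n}$ gap that Yu et al. noted between their Bayes regret bound and the bounds for optimistic algorithms. Appendix C shows that another choice of $k$ in our proof removes $\log n$ entirely.

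## 5 Related Work

The closest analyses are those of Yu et al. (2020) and Hüyük and Tekin (2020). The latter obtain Bayes regret $\mathcal O(\max\{m\sqrt{n\log n},m^2\})$ for probabilistically triggered arms. Both assume monotonicity and analyze Thompson sampling through upper confidence bounds, following Russo and Van Roy (2014). Assumption 1 is the triggering probability modulated smoothness of Wang and Chen (2017). Information-theoretic analyses (Russo and Van Roy, 2016; Bubeck and Sellke, 2020) offer another route in semi-bandits, where the reward is linear and the action determines what is observed.

The ingredients of our proof are known. Step 1 compares the sampled and true models at the played action, as in Osband et al. (2013), who then continue with confidence sets and a sum of widths. Step 2 splits at a threshold number of samples, as in Auer et al. (2002). It also uses the fact that a posterior sample is as accurate as any estimator, up to factors of two (Jalal et al., 2021; Kumar et al., 2025, Section 2.4).

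Counting errors above a tolerance appears in the eluder dimension argument of Russo and Van Roy (2014), and in work on lenient regret (Merlis and Mannor, 2021; Takeno and Iwazaki, 2026). Bubeck and Liu (2013) integrate the deviations of a confidence index over all levels. The threshold in Appendix C is modeled on theirs, which builds on Audibert and Bubeck (2009).

What we have not seen in earlier analyses of Thompson sampling is the use of an estimator frozen at the first $k$ samples, with a separate $k$ for each accuracy. This choice removes the need for confidence bounds that hold at all sample sizes, and for a sum of their widths.

## 6 Conclusions

The regret bound for influence diagram bandits follows from the symmetry (1), Hoeffding's inequality at a fixed sample size, and one integral. The bound is naturally stated in terms of the number of samples that the agent collects. Like the original analysis, ours needs exact posterior sampling, and does not cover its variational approximations.

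## A Proof for Theorem 1

The only outside result that we use is the inequality of Hoeffding (1963): the average of $k$ independent $\mathrm{Ber}(p)$ variables differs from $p$ by more than $u$ with probability at most $2e^{-2ku^2}$.

For $\varepsilon\in(0,1]$, let
$$
\Delta_t^{(i)}=\big|\theta_t^{(i)}-\theta_*^{(i)}\big|,\qquad
F(\varepsilon)=\sum_{i=1}^m\sum_{t=1}^n P\big(E_t^{(i)},\ \Delta_t^{(i)}>\varepsilon\big).
$$
Clearly $F(\varepsilon)\le M$.

**Step 1: From regret to $F$.** By (1), $\mathbb E[\max_a r(a,\theta_*)]=\mathbb E[r(a_t,\theta_t)]$. Given $(\theta_*,\theta_t,a_t)$, the event $E_t^{(i)}$ has probability $P(E^{(i)}\mid\theta_*,a_t)$. So Assumption 1 gives
$$
R_B(n)=\sum_{t}\mathbb E\big[r(a_t,\theta_t)-r(a_t,\theta_*)\big]
\le C\sum_{i,t}\mathbb E\big[\mathbf 1(E_t^{(i)})\,\Delta_t^{(i)}\big]
=C\int_0^1F(\varepsilon)\,d\varepsilon.\tag{4}
$$

**Step 2: Bounding $F$.** Fix $i$ and an integer $k\ge1$. Let $\bar Y$ be the average of the first $k$ samples of parameter $i$, completed by fresh $\mathrm{Ber}(\theta_*^{(i)})$ draws if fewer than $k$ arrive by time $n$. By (2), each sample is $\mathrm{Ber}(\theta_*^{(i)})$ given $\theta_*$, its arrival time, and the earlier samples. Hence these $k$ variables are i.i.d. given $\theta_*$.

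Let $S_t$ be the event that at least $k$ samples of parameter $i$ arrive before time $t$. The history $\mathcal H_{t-1}$ determines whether $S_t$ occurs and, if it does, the value of $\bar Y$. The triangle inequality, then (1), and then Hoeffding's inequality give
$$
\begin{aligned}
P\big(S_t,\ \Delta_t^{(i)}>\varepsilon\big)
&\le P\big(S_t,\ |\theta_t^{(i)}-\bar Y|>\tfrac\varepsilon2\big)+P\big(S_t,\ |\theta_*^{(i)}-\bar Y|>\tfrac\varepsilon2\big)\\
&=2P\big(S_t,\ |\theta_*^{(i)}-\bar Y|>\tfrac\varepsilon2\big)\ \le\ 4e^{-k\varepsilon^2/2}.
\end{aligned}
$$
There are at most $k$ times $t$ at which $E_t^{(i)}$ occurs and $S_t$ does not. Summing over $t$ and $i$,
$$
F(\varepsilon)\le m\big(k+4ne^{-k\varepsilon^2/2}\big).\tag{5}
$$

**Step 3: Integrating.** Take $k=1+\lfloor2\varepsilon^{-2}\log n\rfloor$ in (5). Then $F(\varepsilon)\le m(k+4)\le b/\varepsilon^2$, where $b=m(2\log n+5)$. By (4),
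$$
R_B(n)\le C\int_0^\infty\min\{M,\ b/\varepsilon^2\}\,d\varepsilon=2C\sqrt{Mb}.\qquad∎
$$

## B Proof for Proposition 3

We let each decision node have its own items, like the rows and columns of a rank-1 bandit. Only the item means are unknown, so $d=0$, as in the cascade example of Yu et al. (2020).

**The instance.** Let $N=s^2$ and $\gamma=1/(4\sqrt n)$, so that $N\gamma\le1/4$. There are two kinds of decision nodes.

- Each of $s$ *gate nodes* has $s$ items. One item, chosen uniformly, has mean $1$, and the others have mean $0$. The children $G_1,\dots,G_s$ of these nodes are observed.
- Each of $N$ *pair nodes* has two items. One item, chosen uniformly, has mean $1/2$, and the other has mean $1/2-\gamma$. The children $W_1,\dots,W_N$ of these nodes are latent.

The uniform choices are independent and define the prior. The agent also observes $G\sim\mathrm{Ber}(\frac1s\sum_jG_j)$ and $X_l=GW_l$ for $l\le N$. The reward is $G\,f(\sum_lX_l)$, where
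$$
f(x)=\min\big\{\max\{x-N/2+s,\,0\},\,2s\big\}.
$$

There are $m=3s^2$ parameters. Let $g(a,\theta)$ be the average mean of the chosen gate items. The chosen gate items are always sampled, and the chosen pair items are sampled exactly when $G=1$. So $o(a,\theta)=s+Ng(a,\theta)$. Since $\mathbb E[g(a,\theta_*)]=1/s$ for every fixed $a$, we get $O_{\max}=2s$.

**The assumptions.** We have $r=gh$, where $h(a,\theta)=\mathbb E[f(\sum_lW_l)\mid\theta,a]\in[0,2s]$. Both factors are nonnegative and nondecreasing in $\theta$, and $h$ is $1$-Lipschitz in the mean of each chosen pair item. With subscripts denoting values at $\theta_1$ and $\theta_2$,
$$
|g_1h_1-g_2h_2|\le2s\,|g_1-g_2|+g_2\,|h_1-h_2|.
$$
This gives Assumption 1 with $C=2$.

**The cost of a wrong item.** Replacing the worse item of one pair by the better item raises $h$ by
$$
\gamma\,P\big(N/2-s\le T\le N/2+s-1\big),
$$
where $T$ is the sum of the other $N-1$ variables $W_l$. The mean of $T$ lies in $[N/2-3/4,\,N/2-1/2]$, and its variance is at most $s^2/4$. By Chebyshev's inequality, the probability above is at least $3/4$. The optimal action has $g=1$ and the better item in every pair. Replacing items one at a time shows that the regret of any action is at least $3\gamma/4$ times its number of wrong pair items.

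**The probability of a wrong item.** Fix a pair. Give the agent all other parameters and $n$ independent samples of each item in the pair, which suffice to simulate the whole interaction. The KL divergence between the laws of these samples under the two orderings of the pair is
$$
n\gamma\log\frac{1+2\gamma}{1-2\gamma}\le8n\gamma^2=\frac12.
$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$. So at each time, any algorithm picks the wrong item with probability at least $(1-\mathrm{TV})/2\ge1/4$. Therefore
$$
R_B(n)\ge nN\cdot\frac14\cdot\frac{3\gamma}4=\frac{3s^2\sqrt n}{64}=\frac{Cm\sqrt n}{128}.\qquad∎
$$

## C Removing the Logarithm of the Horizon

**Proposition 4.** *Suppose that Assumption 1 holds and that $M\le nU$ for some $U\in(0,m]$. Let $\ell=1+\log(m/U)$. Then $\mathtt{idTS}$ satisfies $R_B(n)\le10C\sqrt{mUn\ell}$.*

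*Proof.* Let $\varepsilon_0=\sqrt{m\ell/(nU)}$. Then $\log(n\varepsilon_0^2)=\ell-1+\log\ell$ lies in $[0,2(\ell-1)]$. For $\varepsilon_0\le\varepsilon\le1$, take $k=1+\lfloor2\varepsilon^{-2}\log(n\varepsilon^2)\rfloor$ in (5), which gives
$$
F(\varepsilon)\le m\,\frac{2\log(n\varepsilon^2)+5}{\varepsilon^2}.
$$
Use $F\le nU$ below $\varepsilon_0$, and integrate the last bound over $[\varepsilon_0,\infty)$. This yields
$$
\int_0^1F(\varepsilon)\,d\varepsilon\le nU\varepsilon_0+m\,\frac{2\log(n\varepsilon_0^2)+9}{\varepsilon_0}
\le\sqrt{mUn\ell}\,\Big(1+\frac{4\ell+5}{\ell}\Big)\le10\sqrt{mUn\ell}.
$$
The claim follows from (4). ∎

The choice $U=m$ is always allowed and gives $R_B(n)\le10Cm\sqrt n$. Hence (3) holds, with $10$ in place of $6$, as soon as $\log^2n\ge m/O_{\max}$. In Proposition 3, the ratio of the regret to $C\sqrt{mO_{\max}n}\log n$ is at least $\sqrt{m/O_{\max}}\,/\,(128\log n)$. So this threshold on $\log^2 n$ is, in the worst case, optimal up to a constant factor.
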